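# On InstaHide, XORSAT, and the Threshold for Recovering a Private Image

Claude

*Autonomous unpublished manuscript*

**Abstract.** InstaHide hides $n$ private vectors by releasing synthetic ones, each a mixture of $k$ private vectors and some public vectors with its signs erased. For Gaussian data, Chen, Li, Song and Zhuo showed that about $n^{k-2/(k+1)}$ synthetic vectors suffice to recover $k+2$ private vectors exactly. We determine the number needed to recover one, including the leading constant. It is $\alpha_k n$, where $\alpha_k<1$ is the satisfiability threshold of random $k$-XORSAT.

Below this threshold, no algorithm recovers a single private vector. Above it, a polynomial-time algorithm recovers an explicit constant fraction of them, and no algorithm recovers a larger fraction. For $k=3$, the fraction jumps from $0$ to $63\%$ at $0.918n$ synthetic vectors. The result extends to growing $k\le n^{1/15}$, where the threshold is $n$.

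## 1 Introduction

InstaHide [HSLA20] is a proposal for training a model on sensitive data without releasing the data. There are $n$ private feature vectors and a pool of public ones. What is released is a set of $m$ synthetic vectors, each made in two steps:

1. Mix $k$ random private vectors with $\ell$ random public vectors.
2. Erase the sign of every coordinate of the mixture.

We call the vectors *images* and their coordinates *pixels*. Chen, Li, Song and Zhuo [CLSZ21] formalized the attacker's task for Gaussian images: output one private image exactly, up to the signs of its pixels. Huang et al. [HST+20] asked for the least number of synthetic images that makes this possible. We answer that question.

**Known Attacks and Their Sample Complexity.** For fixed $k$ and $\ell$, the main theorem of [CLSZ21] recovers $k+2$ private images from $O(n^{k-2/(k+1)})$ synthetic ones. For $k=2$, [HST+20] recover all private images from $O(n\log n)$ synthetic ones, in exponential time. Chen, Song, Tao and Zhang [CSTZ22] need only $\widetilde O(nk)$ synthetic images and polynomial time, but they obtain only approximate magnitudes of unusually large pixels.

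**Our Results.** Let $\alpha_k$ be the satisfiability threshold of random $k$-XORSAT, with $\alpha_2=1/2$. Let $\psi(\alpha)$ be the limiting fraction of vertices in the 2-core of a random $k$-uniform hypergraph with $\alpha n$ edges. Section 2.3 gives formulas for both.

**Theorem 1.1** (Informal, see Theorem 4.1). *Fix $k\ge2$ and $\ell\ge 0$, and let $m/n\to\alpha$. Suppose the images are Gaussian, and the number of pixels is at least a large constant times the logarithm of the number of images.*

- *If $\alpha<\alpha_k$, every algorithm has probability $o(1)$ of recovering a private image.*
- *If $\alpha>\alpha_k$, a polynomial-time algorithm recovers $(\psi(\alpha)-o(1))n$ private images with probability $1-o(1)$. No algorithm recovers a larger fraction.*

| $k$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Order of $m$ in [CLSZ21] | $n^{4/3}$ | $n^{5/2}$ | $n^{18/5}$ | $n^{14/3}$ | $n^{40/7}$ |
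| Threshold $\alpha_kn$ | $0.5n$ | $0.918n$ | $0.977n$ | $0.992n$ | $0.997n$ |
| Fraction recovered as $\alpha\downarrow\alpha_k$ | 0 | 0.63 | 0.87 | 0.95 | 0.98 |

The exponent of the running time does not depend on $k$. If $k\to\infty$ with $k\le n^{1/15}$, and the number of pixels grows by a factor $\mathrm{poly}(k)$, then $(1+\varepsilon)n$ synthetic images reveal all but $o(n)$ private images, while $(1-\varepsilon)n$ reveal none.

**Some Interpretations.** For $k\ge3$ the scheme fails abruptly, passing from no recoverable image to a majority of them. Raising $k$ can at most double the number of synthetic images an attacker needs. In particular, the $n^{\Omega(k)}$ fine-grained security that [CLSZ21] left open does not hold in their model. Public images do not move the threshold, and they let our algorithm recover the signs of the private pixels as well.

Two caveats apply. First, we use the noiseless real-valued model of [CLSZ21], and our algorithm reads polynomially many bits of each pixel. It is not an attack on noisy or 8-bit data, and for small $k$ it is slower than theirs. Second, our lower bounds exclude exact recovery of any image and arbitrarily accurate recovery of typical images. They do not exclude partial leakage.

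### 1.1 Connections to Phase Retrieval and Random Linear Equations

Without public images, each pixel poses a phase retrieval problem. We see $|Wp|$, where $p\in\mathbb R^n$ holds the private values and $W$ is a random $0/1$ matrix with $k$ ones per row. This is the coefficient matrix of a random $k$-XORSAT formula, and its rank is well understood [DM02, PS16, CFP18, ACGM20, CEG+19].

Rank alone does not settle the problem, because the signs are missing. Fickus et al. [FMNW14] showed that $|Wp|$ determines almost every $p$ up to sign exactly when the rows span $\mathbb R^n$ and their matroid is connected. For fixed $k$ and $m=\Theta(n)$, both conditions fail. Our main technical result is that above $\alpha_k$, a *single component* of the matroid nevertheless spans the coordinate vectors of almost the whole 2-core.

## 2 Technical Preliminaries

**Notation.** We write $e_v$ for a coordinate vector, $1_T$ for the indicator vector of $T$, and $\circ$ for the entrywise product. Absolute values of vectors are entrywise. "Whp" means with probability $1-o(1)$, and "whp $X=o(a_n)$" means $X/a_n\to0$ in probability.

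### 2.1 The Generative Model

We use the model of [CLSZ21]. There are $n$ private images $x_1,\dots,x_n\in\mathbb R^d$ and $N$ public images, all with independent $\mathcal N(0,1)$ pixels. For each $j\in[m]$, independently draw a uniform $k$-set $T_j\subseteq[n]$ and a uniform $\ell$-set $T'_j\subseteq[N]$. The $j$-th synthetic image is the absolute value of the sum of the selected images, with weight $k^{-1/2}$ on private ones and $\ell^{-1/2}$ on public ones.

Let $W$ have rows $w_j=1_{T_j}$, and let $V$ have rows $1_{T'_j}$. Rescale the synthetic images by $\sqrt k$. At a pixel with private values $p\in\mathbb R^n$ and public values $q\in\mathbb R^N$, the attacker sees $q$ and
$$y=|u|,\qquad u=Wp+\gamma Vq,\qquad \gamma=\sqrt{k/\ell}.$$
If $\ell=0$, take $V=0$ and $\gamma=1$. Write $\sigma=\operatorname{sign}(u)$ and $\tau^2=\operatorname{Var}(u_j)\in\{k,2k\}$.

We assume $k\ge2$, and either $\ell=0$ or $1\le\ell<N$. This excludes only the trivial mixing $k=1$ and the degenerate case where every mixture uses all public images. Throughout, $n\to\infty$ and $m/n\to\alpha\in(0,\infty)$. The parameter $k$ is either *fixed* or *growing*, where growing means $k\to\infty$ and $k\le n^{1/15}$. The parameters $N,\ell,d$ may depend on $n$.

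> **Problem 1** (Exact recovery). Given the public and synthetic images, output a *correct list*: vectors $\tilde x_1,\tilde x_2,\dots$ for which there are distinct indices $v_1,v_2,\dots$ with $|\tilde x_i|=|x_{v_i}|$ for every $i$.

Problem 1 of [CLSZ21] asks for a correct list of length one.

### 2.2 Circuits and Blocks

A *circuit* is a minimal set of rows that is linearly dependent over $\mathbb R$. Call two rows equivalent if they have the same index or lie in a common circuit. This is an equivalence relation, and we call its classes *blocks*. They are the components of the row matroid. A row in no circuit is a *coloop* and forms a block by itself. The *nullity* of a set of rows is its size minus its rank.

We use the following standard facts [Oxl11, Chapter 4].

- The row space is the direct sum of the spans of the blocks.
- A new row outside the row space becomes a coloop. A new row inside it merges with exactly those blocks in which it has a nonzero summand. In particular, blocks only grow when rows are added.
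- The blocks can be computed in polynomial time from $\ker W^\top=\ker WW^\top$.

Let $R$ be the set of rows of $W$ that are not coloops.

**Definition 2.1.** A block $B$ *exposes* $v\in[n]$ if $e_v$ lies in the span of $B$.

Since $k\ge2$, a coloop exposes nothing.

### 2.3 Random Hypergraphs and the Threshold

Call the elements of $[n]$ *vertices*, and say that row $j$ *covers* the vertices of $T_j$. The *incidence graph* joins each row to the vertices it covers. Any $h$ prescribed edges of this graph are all present with probability at most $(k/n)^h$. A circuit covers no vertex exactly once, so neither does $R$.

For fixed $k$, let $\beta=\beta(\alpha)$ be the largest root in $[0,1]$ of $\beta=1-\exp(-k\alpha\beta^{k-1})$. Put
$$\lambda=k\alpha\beta^{k-1},\qquad \psi(\alpha)=1-e^{-\lambda}(1+\lambda),\qquad f(\alpha)=\alpha\beta^k-\psi(\alpha).$$
Let $\alpha_2=1/2$. For $k\ge3$, let $\alpha_k$ be the least $\alpha$ with $\beta>0$ and $f(\alpha)=0$. It is known that $\alpha_k<1$. For growing $k$, we use the conventions $\alpha_k=1$ and $\psi(\alpha)=1$ for $\alpha>1$.

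We record one identity for fixed $k$. When $\beta>0$, we have $\alpha=\lambda/(k(1-e^{-\lambda})^{k-1})$. The derivative of this expression in $\lambda$ has the sign of $(e^\lambda-1)/\lambda-(k-1)$, which is strictly increasing. The largest root therefore lies on the increasing branch, so $\beta$ is continuous on $[\alpha_k,\infty)$ and differentiable in its interior. There $\psi'=\lambda\beta'$ and $(\alpha\beta^k)'=\beta^k+\lambda\beta'$. Hence
$$f(\alpha)=\int_{\alpha_k}^{\alpha}\beta(a)^k\,da\qquad(\alpha\ge\alpha_k).\tag{1}$$

We quote three results.

**Fact 2.2** ([DM02, PS16]; see also [CKKR23, Theorem 1.2]). *For fixed $k\ge3$ and $\alpha<\alpha_k$, whp the rows of $W$ are linearly independent over $\mathbb F_2$, and hence over $\mathbb R$.*

A *round of peeling* deletes all vertices covered at most once, together with the rows covering them.

**Fact 2.3** ([Mol05]; see also [JMT13]). *Fix $k\ge2$ and $t\ge1$. Let $\beta_0=1$, $\lambda_i=k\alpha\beta_{i-1}^{k-1}$ and $\beta_i=1-e^{-\lambda_i}$. After $t$ rounds of peeling, whp $(\beta_t^k+o(1))m$ rows and $(\psi_t+o(1))n$ vertices remain, where $\psi_t=1-e^{-\lambda_t}(1+\lambda_t)$.*

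The recursion is monotone, so $\beta_t\downarrow\beta$ and $\psi_t\downarrow\psi(\alpha)$.

**Fact 2.4** ([ER60]). *For $k=2$ and $\alpha<1/2$, whp each component of the multigraph with edges $T_1,\dots,T_m$ has at most one cycle. The total size of the components that have a cycle is bounded in probability.*

## 3 Proof Overview

The algorithm has three stages:

1. Estimate $V$ and the Gram matrix $M=WW^\top$ from moments.
2. Discard the coloops and factorize the rest of $M$.
3. For each block and pixel, find the erased signs and solve for the exposed images.

**Finding the Signs.** Each linear dependency among the rows gives a linear equation in the unknown signs. On a block, these equations almost surely have a unique *integer* solution up to scaling. Lattice reduction finds it.

**Existence of a Giant Block.** Above $\alpha_k$, the rows in $R$ cover a set $K$ of about $\psi n$ vertices. They form $o(n)$ blocks and span all but $o(n)$ dimensions of $\mathbb R^K$. Each further row inside $K$ adds a dimension, merges blocks, or lies in the span of one block. The first two outcomes can happen only $o(n)$ times. So after $\varepsilon n$ more rows, almost every $k$-subset of $K$ lies in the span of some block.

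Now color each $k$-set by that block. A four-term identity among the $k$-subsets of a $(k+2)$-set forces almost all colors to agree. Such subsets make up the floral configurations of [CLSZ21], whose sample complexity comes from waiting for one to occur among the rows. We need them only in the *spans* of blocks, where they appear much earlier.

**Lower Bounds.** For $k\ge3$ and $\alpha<\alpha_k$, no $e_v$ lies in the row space. Above the threshold, a vertex removed by peeling is either unconstrained or depends on a sign that must be guessed anew at every pixel.

### 3.1 Other Attacks and Related Techniques

**Attacks Through the Gram Matrix.** Extracting $M$ is the idea of [CLSZ21] and, independently, of the empirical attack of Carlini et al. [CDG+21]. Our first stage is a variant of the one in [CLSZ21]. The matrix $M$ is factorized in [HST+20] by line graph reconstruction and in [CSTZ22] by tensor decomposition. At our densities $M$ need not determine $W$, which is why we first discard the coloops.

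**Lattice Methods.** Recovering signs by lattice reduction is known for Gaussian measurement vectors [AHSS17, SZB21], and the union bound we use goes back to Frieze [Fri86]. Our measurement vectors are integral, so the randomness has to come from the signal. This is also the situation of Connelly, Gortler and Theran [CGT20], who reconstruct points on a line from edge lengths.

**Random Distances.** The case $k=2$, $\ell=0$ resembles reconstructing points on a line from random pairwise distances. Thresholds for that problem are studied in [GIM+23, Zak26].

## 4 Recovering Private Images at the Threshold

**Theorem 4.1** (Main). *Let $k$ be fixed or growing, let $m/n\to\alpha$, and let $d\ge C(k^4+\ell^2)\log(n+N)$ for a large absolute constant $C$. Fix $\varepsilon>0$.*

*If $\alpha>\alpha_k$, then:*

**(a)** *Whp Algorithm 1 outputs a correct list of at least $(\psi(\alpha)-\varepsilon)n$ images. If $\ell\ge1$, their signs are correct too. The running time is $O(dmN)+d\cdot\mathrm{poly}(m,\log d)$, for a polynomial independent of $k$ and $\ell$.*

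**(b)** *Every algorithm has probability $o(1)$ of outputting a correct list of at least $(\psi(\alpha)+\varepsilon)n$ images.*

*If $\alpha<\alpha_k$, then:*

**(c)** *Every algorithm has probability $o(1)$ of outputting a nonempty correct list.*

**(d)** *For fixed $k$, there is $\delta=\delta(k,\alpha,\varepsilon)>0$ such that whp all but $\varepsilon n$ indices $v$ have the following property. Given $W$, $V$, the public images and even the signed mixtures $u$, the image $x_v$ is Gaussian with covariance at least $\delta^2 I_d$.*

*Parts (b) and (c) hold even for computationally unbounded algorithms that are given $W$ and $V$.*

**Remark 4.2.** As in [CLSZ21], the inputs are real numbers, and arithmetic and comparisons on them have unit cost. Lattice reduction uses $O(m^2+\log d)$ bits of each input, and its cost is counted in bit operations. Each output pixel is an explicit linear combination of input pixels.

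### 4.1 Learning the Public Coordinates and the Gram Matrix

Squaring removes the absolute values, so the first stage needs only fourth moments.

**Lemma 4.3.** *Whp, $V$ and $M=WW^\top$ can be computed in time $O(dm(m+N))$.*

*Proof.* Centered jointly Gaussian variables satisfy $\operatorname{Cov}(g^2,h^2)=2\operatorname{Cov}(g,h)^2$. Thus
$$\mathbb E[(y_j^2-\tau^2)(q_s^2-1)]=2\gamma^2V_{js},\qquad \mathbb E[(y_i^2-\tau^2)(y_j^2-\tau^2)]=2\big(M_{ij}+\gamma^2(VV^\top)_{ij}\big)^2.$$
For $\ell\ge1$, the first product has variance $O(k^2)$, and its two possible means differ by $2k/\ell$. The second has variance $O(k^4)$. Once $V$ is known, its means for distinct nonnegative integers $M_{ij}$ differ by at least $2$.

By Chebyshev's inequality, an average over $O(k^4+\ell^2)$ pixels is within a third of the relevant gap with probability at least $3/4$. The median of $O(\log(n+N))$ independent averages fails with probability at most $(n+N)^{-3}$. A union bound over the entries completes the proof. ∎

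### 4.2 Factorizing the Gram Matrix

Next we recover the submatrix $W_R$ of rows that lie in circuits.

**Lemma 4.4.** *Whp, the nonzero columns of $W_R$ can be computed from $M$, up to order, in time $\mathrm{poly}(m)$.*

*Proof.* Compute $R$ from $\ker M$ and discard the other rows. For each vertex $v$ covered by $R$, let $S_v=\{j\in R:v\in T_j\}$, so that $|S_v|\ge2$. We must find these sets. Call a row *dirty* if it lies on a cycle of length 4 or 6 in the incidence graph of $W_R$, and *clean* otherwise.

Join distinct $i,j\in R$ when $M_{ij}>0$, and let $G_j$ be the graph induced on the neighbors of $j$. It is covered by the $k$ nonempty cliques $S_v\setminus\{j\}$ with $v\in T_j$. Some two of these cliques intersect or are joined by an edge exactly when $j$ is dirty. So $j$ is clean exactly when $G_j$ has $k$ components, and then the components are these cliques.

This yields $S_v$ for every $v$ covered by a clean row. Distinct such vertices have distinct sets, since $S_v=S_{v'}$ would make every row of $S_v$ dirty. We therefore record each set found once.

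Suppose no vertex is covered by three dirty rows. Then every remaining $S_v$ has size two. The number of them equal to $\{i,j\}$ is $M_{ij}$ minus the number of recorded sets containing both $i$ and $j$. This determines all the columns.

Finally, suppose $v$ is covered by dirty rows $j_1,j_2,j_3$, lying on short cycles $Z_1,Z_2,Z_3$. If two of the cycles differ, say $Z_1\ne Z_2$, take their union with the edges $vj_1,vj_2$. Otherwise take $Z_1$ with all three edges $vj_i$. Either graph has at most 13 nodes and more edges than nodes. For $h\le13$, the expected number of subgraphs with $h$ nodes and $h+1$ edges is
$$O\big(n^h(k/n)^{h+1}\big)=O(k^{14}/n)=o(1).\qquad∎$$

### 4.3 Recovering the Signs on a Block

Let $B\subseteq R$ be a block. Let the rows of an integer matrix $A$ form a basis of the left kernel of $W_B$. By Cramer's rule, we can compute such a matrix with $O(m\log m)$-bit entries. Call $B$ *usable* if $\ell=0$ or $AV_B\ne0$.

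We use the LLL algorithm [LLL82]. Given a basis of an integer lattice of rank $r$, it finds in polynomial time a nonzero lattice vector at most $2^{(r-1)/2}$ times as long as a shortest one.

**Lemma 4.5.** *Fix $W$, $V$, a usable block $B$ and a pixel. Given $W_B$, $y_B$ and $b=\gamma V_Bq$, one can compute $W_Bp$ if $\ell\ge1$, and $\pm W_Bp$ if $\ell=0$. The time is $\mathrm{poly}(m,\log d)$ and the failure probability is at most $2^{-m}/d$.*

*Proof.* First let $\ell\ge1$. Form $H=A\,[\operatorname{diag}(y_B),\,-b]$, and let $\xi^*=(\sigma_B,1)$. Then $H\xi^*=AW_Bp=0$.

Every integer vector can be written as $\xi=(c\circ\sigma_B,c_0)$ with $c,c_0$ integral, and then
$$H\xi=A\operatorname{diag}(c)W_B\,p+\gamma A(\operatorname{diag}(c)-c_0I)V_B\,q.\tag{2}$$
For fixed $(c,c_0)$, the right side is a fixed linear function of $(p,q)$.

Suppose this function is identically zero. Then $A\operatorname{diag}(c)W_B=0$. If $a$ is the linear dependency supported on a circuit of $B$, it follows that $a\circ c$ is a dependency supported within that circuit. So $a\circ c$ is a multiple of $a$, and $c$ is constant on the circuit. Since $B$ is a block, $c$ equals one constant $\kappa$ on all of $B$. Now $(\kappa-c_0)AV_B=0$ gives $c_0=\kappa$, so $\xi=\kappa\xi^*$.

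If the function is not identically zero, integrality shows that some coordinate of (2) is Gaussian with standard deviation at least $\gamma_0=\min(1,\gamma)$.

Let $r=m+1$. For a scale $Q$ chosen below, take an integer matrix $\widetilde H$ within $1$ of $QH$ entrywise. Run LLL on the lattice of vectors $(\xi,\widetilde H\xi)$ with $\xi$ integral. The lattice vector given by $\xi^*$ has length at most $r^2$, so the output has length at most $\Lambda=2^rr^2$. Its first part $\xi\neq0$ satisfies
$$\|\xi\|_\infty\le\Lambda,\qquad \|H\xi\|_\infty\le 2r\Lambda/Q.$$
By a union bound over $(c,c_0)$, the probability that any $\xi\notin\mathbb Z\xi^*$ satisfies both inequalities is at most $(3\Lambda)^r\cdot2r\Lambda/(\gamma_0Q)$. Since $\gamma_0^{-1}\le\sqrt\ell\le d$, we can make this at most $2^{-m}/d$ with $\log Q=O(m^2+\log d)$. Outside this event, dividing $\xi$ by its last coordinate gives $\sigma_B$, and $W_Bp=\sigma_B\circ y_B-b$.

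For $\ell=0$, omit the last column of $H$ and the coordinate $c_0$. The same argument gives a nonzero multiple of $\sigma_B$, and hence $\pm W_Bp$. ∎

### 4.4 Counting Blocks and Missing Dimensions

We now study the blocks of the random matrix $W$, beginning with two elementary estimates.

**Lemma 4.6** (Expansion). *Let $k\ge3$. There is $c=c(\alpha)>0$ such that whp every nonempty set of at most $cn/k$ rows covers at least two vertices exactly once.*

*Proof.* A violating set has $s\ge2$ rows and covers at most $(ks+1)/2$ vertices. Reveal the $ks$ vertices of its rows one at a time. At least $(ks-1)/2$ of them must repeat an earlier vertex, and each does so with conditional probability at most $x=2ks/n$, which we may assume is below $1$.

For $k\ge3$ and $s\ge2$, we have $(ks-1)/2-s\ge ks/12$. Also $\binom ms\le(O(k)/x)^s$. So the expected number of violating $s$-sets is at most
$$\binom ms2^{ks}x^{(ks-1)/2}\le(C_1x^{1/12})^{ks},$$
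where $C_1$ depends only on $\alpha$. For small $c$, this is at most $2^{-s}$ whenever $s\le cn/k$. It also tends to zero for each fixed $s$. Hence the sum over $s$ is $o(1)$. ∎

**Lemma 4.7.** *If $U\subseteq\mathbb R^n$ is a subspace of codimension $D\ge k$ and $T$ is a uniform $k$-set, then*
$$\Pr[1_T\in U]\le e^{-kD/n}+\frac1{D-k+1}.$$

*Proof.* The space $U^\perp$ projects onto $\mathbb R^I$ for some set $I$ of $D$ coordinates. So it contains a vector $z$ whose entries on $I$ are distinct. The set $T$ misses $I$ with probability at most $e^{-kD/n}$. If it meets $I$, pick $v\in T\cap I$ uniformly. Given $T\setminus\{v\}$, the vertex $v$ is uniform among at least $D-k+1$ elements of $I$. At most one of them gives $\langle z,1_T\rangle=0$. ∎

For a set $J$ of rows supported in $K\subseteq[n]$, define the potential
$$\Phi_K(J)=2\,(|K|-\operatorname{rank}J)+(\text{number of blocks of }J).$$
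The next lemma says that it is small above the threshold. Its proof rederives the known rank formula [CFP18, ACGM20, CEG+19], because we also need to count the coloops.

**Lemma 4.8.** *Let $\alpha>\alpha_k$. For fixed $k$, let $J=R$ and let $K$ be the set of vertices covered by $R$. For growing $k$, let $J=[m]$ and $K=[n]$. Then whp $|K|=(\psi(\alpha)+o(1))n$ and $\Phi_K(J)=o(n/k^2)$.*

*Proof for fixed $k$.* Let $\nu=m-\operatorname{rank}W=|R|-\operatorname{rank}R$. Peeling never deletes a row of $R$ or a vertex of $K$. Also, $\nu$ is at least the number of surviving rows minus the number of surviving vertices. Applying Fact 2.3 with arbitrarily large $t$ gives, for every $\alpha>0$, whp
$$|R|\le(\alpha\beta^k+o(1))n,\qquad |K|\le(\psi+o(1))n,\qquad \nu\ge(f(\alpha)-o(1))n.\tag{3}$$

Let $\rho_i$ be the probability that row $i$ lies in the span of the earlier rows. This is nondecreasing in $i$. We have $\mathbb E\nu=\sum_{i\le m}\rho_i$, and by exchangeability $\mathbb E|R|=m\rho_m$.

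By (3), $\limsup\rho_{\lceil an\rceil}\le\beta(a)^k$ for every $a>0$. For $a<\alpha_k$ the limit is zero: use Fact 2.2 if $k\ge3$, and $\beta(a)=0$ if $k=2$. The reverse Fatou lemma and (1) give $\limsup\mathbb E\nu/n\le f(\alpha)$. Together with (3), this shows that $\nu/n\to f(\alpha)$ in mean and in probability, for every $\alpha>\alpha_k$.

For small $\varepsilon>0$, monotonicity of $\rho_i$ now gives
$$\liminf\rho_m\ge\frac{f(\alpha)-f(\alpha-\varepsilon)}{\varepsilon}.$$
By (1), the right side tends to $\beta^k$ as $\varepsilon\to0$. Combining this with (3), we get $|R|/n\to\alpha\beta^k$ in probability. Thus whp $\operatorname{rank}R=|R|-\nu=(\psi+o(1))n$. Since $\operatorname{rank}R\le|K|$, (3) gives both $|K|=(\psi+o(1))n$ and $|K|-\operatorname{rank}R=o(n)$.

It remains to count the blocks of $R$. Each contains a circuit, and the incidence graph of a circuit contains a cycle. For fixed $L$, the expected number of cycles with at most $L$ rows is at most $\sum_{h\le L}m^hn^h(k/n)^{2h}=O(1)$. So the expected number of blocks is at most $m/L+O(1)$. As $L$ is arbitrary, it is $o(n)$.

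*Proof for growing $k$.* Add random rows one at a time. Suppose the current codimension is $D>n/k^3$, and put $x=kD/n$. By Lemma 4.7, the next row raises the rank with probability at least
$$1-e^{-x}-\frac2D\ge(1-o(1))\frac{x}{1+x},$$
uniformly in $D$, because $k^5=o(n)$. The expected number of rows that fail to raise the rank before the codimension is at most $n/k^3$ is therefore at most
$$\sum_{n/k^3<D\le n}\Big(o(1)+\frac{2n}{kD}\Big)=o(n)+O\Big(\frac{n\log k}{k}\Big)=o(n).$$
So for any constant $a>1$, whp $\lfloor an\rfloor$ random rows span a subspace of codimension at most $n/k^3$.

Split $[m]$ into $O(1)$ groups of size at most $(\alpha-1)n/2$. Whp the rows outside any one group have rank at least $n-n/k^3$. Deleting $s$ coloops lowers the rank by $s$, so each group contains at most $n/k^3$ coloops. By Lemma 4.6, every circuit has more than $cn/k$ rows, so there are only $O(k)$ other blocks. Hence $\Phi_K(J)=O(n/k^3+k)=o(n/k^2)$. ∎

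### 4.5 Existence of a Giant Block

The following deterministic lemma lets us pass from "some block" to "one block".

**Lemma 4.9** (One subspace dominates). *Let $|K|\ge k+2$, and let $U_1,U_2,\dots\subseteq\mathbb R^K$ be subspaces whose sum is direct. Suppose $1_T\in\bigcup_iU_i$ for all but an $\eta$ fraction of the $k$-sets $T\subseteq K$. Then some $U_i$ contains*

- *$1_T$ for all but a $4k\eta$ fraction of the $k$-sets $T\subseteq K$, and*
- *$e_v$ for all but a $4k(k+1)\eta$ fraction of the vertices $v\in K$.*

*Proof.* Give $T$ color $i$ if $1_T\in U_i$. Each set gets at most one color. Choose uniformly a $(k-2)$-set $Y\subseteq K$ and distinct vertices $a,a',b,b'\in K\setminus Y$. Writing $Yab$ for $Y\cup\{a,b\}$, we have
$$1_{Yab}-1_{Yab'}+1_{Ya'b'}-1_{Ya'b}=0.$$
Any three of these four vectors are linearly independent. Each of the four sets is uniform, so all are colored with probability at least $1-4\eta$. In that case the terms of each color sum to zero, because the sum of the $U_i$ is direct. So all four colors agree.

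Call two $k$-sets adjacent if they share exactly $k-1$ vertices. The pair $(Yab,Yab')$ is a uniform adjacent pair. Thus a uniform adjacent pair has a common color with probability at least $1-4\eta$.

Now take independent uniform $k$-sets $T,T'$ and condition on $h=|T\setminus T'|$. If $h\ge1$, turn $T$ into $T'$ by $h$ swaps, ordering the removed and the inserted vertices uniformly. By symmetry, each consecutive pair is a uniform adjacent pair. If $h=0$, the set $T=T'$ is uniform. In either case $T$ and $T'$ have a common color with probability at least $1-4k\eta$. If $\phi_i$ denotes the fraction of sets of color $i$, then
$$\max_i\phi_i\ge\sum_i\phi_i^2\ge1-4k\eta.$$

Fix $i$ attaining the maximum, and choose a uniform $(k+1)$-set $S$. With probability at least $1-4k(k+1)\eta$, all its $k$-subsets have color $i$. Then $U_i$ contains $1_S=\frac1k\sum_{v\in S}1_{S\setminus\{v\}}$, and so contains $e_v=1_S-1_{S\setminus\{v\}}$ for every $v\in S$. A uniform element of $S$ is uniform in $K$, which proves the second claim. ∎

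**Lemma 4.10** (Giant block). *Let $\alpha>\alpha_k$ and $\varepsilon>0$. Whp some usable block exposes at least $(\psi(\alpha)-\varepsilon)n$ vertices.*

*Proof.* Choose $\alpha'\in(\alpha_k,\alpha)$ with $\psi(\alpha')>\psi(\alpha)-\varepsilon/2$. Apply Lemma 4.8 to the first $\lfloor\alpha'n\rfloor$ rows to obtain $K$ and $J_0$, and condition on these rows.

Each later row is supported in $K$ with probability bounded away from zero. For growing $k$ this probability is one. We may regard the later rows supported in $K$ as an initial segment of an infinite sequence of independent uniform $k$-subsets of $K$. Whp the segment has length at least $2L$, where $L=\lfloor c'n\rfloor$ for a constant $c'>0$.

Let $J_i$ consist of $J_0$ and the first $i$ sets of this sequence. Let $\eta_i$ be the fraction of $k$-sets $T\subseteq K$ for which $1_T$ is not in the span of any one block of $J_i$. Blocks only grow, so $\eta_i$ is nonincreasing.

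A new row outside the current span raises both the rank and the number of blocks by one, so it lowers $\Phi_K$ by one. A new row inside the span, with nonzero summands in $h$ blocks, lowers $\Phi_K$ by $h-1$. Thus $\Phi_K$ never increases, and at step $i+1$ it decreases with conditional probability $\eta_i$. Since $\Phi_K\ge0$,
$$L\cdot\mathbb E\eta_L\le\sum_{i<L}\mathbb E\eta_i\le\Phi_K(J_0)=o(n/k^2).$$
By Markov's inequality, whp $\eta_L=o(1/k^2)$. Lemma 4.9 then gives a block $B_0$ of $J_L$ that exposes $(1-o(1))|K|$ vertices and whose span contains $1_T$ for a $1-o(1)$ fraction of the $k$-sets $T\subseteq K$. The block $B$ of $W$ containing $B_0$ exposes those vertices too.

It remains to show that $B$ is usable when $\ell\ge1$. Whp at least half of the next $L$ sets lie in the span of $B_0$. They join $B_0$ without raising its rank, so $B$ has nullity at least $L/2$. Fix a basis among the rows of $B$. The equation $AV_B=0$ forces each nonbasis row of $V_B$ to equal a prescribed combination of the basis rows of $V_B$. The rows of $V$ are independent of each other and of $W$, and each is uniform on $\binom N\ell\ge2$ values. So this has probability at most $2^{-L/2}$. ∎

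### 4.6 Ruling Out Further Recovery

In this section the attacker is given $W$ and $V$. Let $\Delta_v$ be the distance from $e_v$ to the row space of $W$. Given the public images and the signed mixtures, $x_v$ is Gaussian with covariance $\Delta_v^2I_d$. In particular, if $\Delta_v>0$, then almost surely no member of the attacker's list matches $x_v$ in magnitude.

**Lemma 4.11.** *If $k\ge3$ and $\alpha<\alpha_k$, then whp $\Delta_v>0$ for every $v$.*

*Proof.* Fix $\alpha'\in(\alpha,\alpha_k)$ and extend $W$ to $m'=\lfloor\alpha'n\rfloor$ random rows. Whp these rows satisfy the conclusion of Lemma 4.6.

Whp they are also linearly independent. For fixed $k$, this is Fact 2.2. For growing $k$, Lemma 4.7 bounds the expected number of rows lying in circuits by $ne^{-\Omega(k)}+O(1)=o(n/k)$, whereas any circuit has more than $cn/k$ rows.

When both properties hold, each $e_v$ has at most one representation as a combination of the $m'$ rows. The rows it uses cover no vertex other than $v$ exactly once, so there are more than $cn/k$ of them. Both properties are invariant under permuting the rows. After a uniform permutation, the rows used all lie among the first $m$ with probability at most $(m/m')^{cn/k}=o(1/n)$. Take a union bound over $v$. ∎

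For typical vertices we can bound $\Delta_v$ away from zero. We use the integrality of a determinant, an idea familiar from Lück's approximation theorem [Lüc94].

**Lemma 4.12.** *Fix $k\ge2$, $\alpha<\alpha_k$ and $\varepsilon>0$. There is $\delta>0$ such that whp fewer than $\varepsilon n$ vertices have $\Delta_v<\delta$.*

*Proof.* Extend $W$ to $m'$ rows as above. Let $h_j\le\sqrt k$ be the distance from $w_j$ to the span of the earlier rows. The product of the nonzero $h_j^2$ is the Gram determinant of independent integer vectors, so it is at least $1$. By Facts 2.2 and 2.4, whp only $o(n)$ of the $h_j$ vanish.

Suppose $S=\{v:\Delta_v<\delta\}$ has at least $\varepsilon n$ elements. This set depends only on the first $m$ rows. So whp at least $2c'n$ of the added rows are supported in $S$, for a constant $c'>0$ independent of $\delta$. Each such row has $h_j\le k\delta$, and at least $c'n$ of them have $h_j>0$. For $\delta<1/k$ we obtain
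$$1\le k^{m'/2}(k\delta)^{c'n},$$
which is false when $\delta$ is a small enough constant. ∎

The remaining cases involve vertices with $\Delta_v=0$. These are protected only by the erased signs.

**Lemma 4.13** (One ambiguous sign). *Fix $W$ and $V$, and suppose $Wz=e_j$ and $z_v\ne0$. At every pixel, also give the attacker the projection $p^\perp$ of $p$ orthogonal to $z$. Then any estimate of $|x_v|$ is correct with probability at most*
$$\Big(1-\frac1{\pi\sqrt{2k}\,\|z\|}\Big)^d.$$

*Proof.* At one pixel write $p=p^\perp+gz/\|z\|$, where $g\sim\mathcal N(0,1)$ is independent of $(p^\perp,q)$. Each $u_i$ with $i\ne j$ is a function of $(p^\perp,q)$. Also $u_j=\mu+g/\|z\|$, where $\mu$ is a linear function of $(p^\perp,q)$.

The quantity $\theta=p_v-z_vu_j$ does not depend on $g$, so it is known. It is almost surely nonzero, because row $j$ covers a vertex other than $v$. Since
$$p_v^2=\theta^2+z_v^2y_j^2+2\theta z_vy_j\sigma_j,$$
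a correct value of $|p_v|$ determines $\sigma_j$.

The best guess for $\sigma_j$ from $(p^\perp,q,y_j)$ is $\operatorname{sign}(\mu)$. By the angle formula for two centered Gaussians, it is wrong with probability
$$\frac1\pi\arcsin\frac1{\tau\|z\|}\ge\frac1{\pi\sqrt{2k}\,\|z\|}.$$
The pixels are independent, so the optimal probability of guessing all $d$ signs is the product of the optimal probabilities at each pixel. ∎

**Lemma 4.14** (Peeled images stay hidden). *Fix $k$ and $t$. For any algorithm, let $Z$ be the number of vertices that are deleted in the first $t$ rounds of peeling and whose images appear in its list. Set $Z=0$ if the list is incorrect. Then $\mathbb EZ=o(n)$.*

*Proof.* Assign to each deleted row a *pivot*: one of its vertices that was covered exactly once in the round of its deletion. The pivot lies in no other row present in that round.

Let $v$ be deleted within $t$ rounds, and start with $z=e_v$. Go through the rounds before the one that deletes $v$, in reverse order. For each row $i$ deleted in such a round, set its pivot coordinate so that $\langle w_i,z\rangle=0$. This affects neither $z_v$ nor any other row present in that round. At most one row covers $v$ when it is deleted. So we end with $z_v=1$ and either $Wz=0$ or $Wz=e_j$ for a row $j$ covering $v$.

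Each round multiplies $\|z\|_\infty$ by at most $k$ and extends the support of $z$ by at most two steps in the incidence graph. Hence $\|z\|\le k^t\sqrt{n_v}$, where $n_v$ counts the vertices within distance $2t$ of $v$. Counting paths gives $\mathbb En_v=O(1)$. Since $d\to\infty$, we have $\Pr[n_v>d]=o(1)$.

Condition on $W$ with $n_v\le d$. If $Wz=0$, then $\Delta_v>0$, and $x_v$ almost surely does not appear in the list.

If $Wz=e_j$, use the side information of Lemma 4.13 to compute, at the first pixel, the two numbers $|\theta\pm y_j|$. They are $|p_v|$ and $|p_v-2u_j|$. The linear form $p_v-2u_j$ involves at least two private values. So almost surely neither number equals $|p_{v'}|$ for any $v'\ne v$.

Select a member of the list whose first pixel has one of these two magnitudes. If the list is correct and includes $x_v$, this recovers $|x_v|$. By Lemma 4.13, that event has probability $\exp(-\Omega(\sqrt d))=o(1)$. Summing over $v$ proves the lemma. ∎

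### 4.7 Putting Everything Together

> **Algorithm 1: RecoverCore**
>
> **Input:** The public and synthetic images.
>
> 1. Compute $V$ and $M$ (Lemma 4.3).
> 2. Compute $R$, its blocks, and the nonzero columns of $W_R$ (Lemma 4.4).
> 3. For each usable block $B$ and each pixel, compute $W_Bp$, up to sign if $\ell=0$ (Lemma 4.5).
> 4. For each such $B$ and each column $v$, test whether $W_B^\top a=e_v$ has a solution $a$. If so, output the image whose value at each pixel is the inner product of $a$ with the vector from Step 3.

*Proof of Theorem 4.1.* (a) Steps 1 and 2 succeed whp. There are at most $m$ blocks, so Step 3 fails with probability at most $m2^{-m}$. These failure events are defined in terms of the true $W$ and $V$, so a union bound applies even though the steps reuse the same pixels.

When all steps succeed, Step 4 returns $p_v$ at every pixel, up to sign if $\ell=0$, for each $v$ exposed by a usable block. No vertex is exposed by two blocks, since their spans form a direct sum. The list is therefore correct, and Lemma 4.10 bounds its length. The running time follows from Lemmas 4.3–4.5 and Gaussian elimination.

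(b) For growing $k$ there is nothing to prove. For fixed $k$, choose $t$ with $\psi_t<\psi(\alpha)+\varepsilon/2$. By Fact 2.3, whp at most $(\psi(\alpha)+\varepsilon/2)n$ vertices survive $t$ rounds. By Lemma 4.14 and Markov's inequality, the probability that the list is correct and includes $\varepsilon n/2$ other vertices is $o(1)$.

(c) It suffices to consider the first image in the list. For $k\ge3$, apply Lemma 4.11.

For $k=2$, a vertex in a bipartite component has $\Delta_v>0$, because the vector equal to $\pm1$ on the two sides lies in $\ker W$. By Fact 2.4, whp every other vertex $v$ lies in a component with exactly one cycle, which is odd. The incidence matrix of such a component is square and invertible. Some column of its inverse, extended by zeros, gives $z$ with $Wz=e_j$ and $z_v\ne0$.

By Fact 2.4 again, the number of these vertices and the norms $\|z\|$ are bounded in probability. Since $d\to\infty$, Lemma 4.13 and a union bound show that the first image is correct with probability $o(1)$.

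(d) The conditional covariance of $x_v$ is $\Delta_v^2I_d$, so this follows from Lemma 4.12. ∎
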